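# A Short Proof of Li's 1.488 Bound for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li proved that a random choice between Byrka's LP-rounding algorithm, run with a random scaling factor, and the greedy algorithm of Jain, Mahdian and Saberi has expected approximation ratio 1.488 for metric uncapacitated facility location. We give a short proof of this theorem for the same two algorithms. The only result we quote is the published $(1.11,1.7764)$ bifactor guarantee of the greedy algorithm. The case analysis behind the main distance bound becomes the sum of two inequalities. The computer-assisted part becomes a convexity argument with three function values that can be checked by hand.

*Keywords:* Approximation, Facility Location Problem, Randomized Rounding

## 1. Introduction

This paper gives a simpler proof of Li's theorem [10] on the metric uncapacitated facility location (UFL) problem. An instance consists of facilities $\mathcal F$ with opening costs $f_i\ge0$, clients $\mathcal C$, and a metric $d$ on $\mathcal F\cup\mathcal C$. A solution opens a nonempty set of facilities. It pays their opening costs, plus the distance from each client to its nearest open facility. We write $F^*$ and $C^*$ for the facility cost and the connection cost of an optimal solution to the standard LP relaxation.

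Constant approximation ratios for UFL go back to Shmoys, Tardos and Aardal [13]. Building on Chudak and Shmoys [5] and Sviridenko [14], Byrka and Aardal [1] analyzed a rounding algorithm $A_1(\gamma)$ with a scaling parameter $\gamma\ge1$. They reached ratio 1.5 by combining it with the greedy algorithm $A_2$ of Jain, Mahdian and Saberi [9]. A random $\gamma$ was used in [14], and Byrka, Ghodsi and Srinivasan [2] proposed it as a route to better ratios.

As for hardness, Guha and Khuller [7] ruled out ratios below $1.463\ldots$ unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{O(\log\log n)})$. Hajiaghayi, Mahdian and Mirrokni [8] recently attained this threshold, building on the iterative rounding of Byrka et al. [3] and its analysis by OpenAI [12]. That work analyzes different algorithms, using a potential function and a substantial comparison inequality, and we do not use it. Our subject is the following theorem about $A_1$ and $A_2$.

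**Theorem 1 (Li [10]).** *There is a distribution on $[1,\infty)\cup\{\perp\}$ with the following property. Draw $\gamma$ from it, run $A_2$ if $\gamma=\perp$, and run $A_1(\gamma)$ otherwise. Then on every metric UFL instance the expected cost is at most $1.488$ times the optimum.*

Like [10], we take the analysis of $A_2$ from the literature. It is the only result we use without proof.

**Theorem 2 (Mahdian, Ye and Zhang [11], in the form used in [1, Section 5]).** *On every metric UFL instance, $A_2$ returns a solution of cost at most $1.11F^*+1.7764C^*$.*

Li quotes this result with the second constant rounded up to 1.78. We need the unrounded constant, which leaves room for a simpler distribution. With 1.78, our calculation would give 1.4884.

The closest earlier simplification is by Byrka, Li and Rybicki [4]. They replace the zero-sum game of [10] by a factor-revealing LP, but they quote Li's distance bound and solve the LP by computer. We keep Li's two intermediate bounds and the shape of his distribution, an atom followed by a uniform part. What is new is the proof of each of the three steps.

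1. The distance from a client to its cluster is bounded in [10, Lemmas 12 and 14] by a long case analysis that refines [1, Lemma 3.1]. We obtain the bound by adding two inequalities with complementary weights.
2. The expected connection cost is bounded in [10, Lemma 18] by transforming the rounding, step by step, into a limit of independent infinitesimal facilities. We integrate one tail inequality instead. The result is already decomposed into threshold functions, so neither the game nor a factor-revealing LP is needed.
3. The final inequality is checked in [10] numerically, with a plot, for parameters tuned to six decimals. We take $\gamma\in[3/2,2]$ and prove the inequality from its values at three points.

Section 2 describes $A_1(\gamma)$, and Section 3 proves Theorem 1.

## 2. Review of the Algorithm $A_1(\gamma)$

The algorithm starts from an optimal solution $(x,y)$ of the relaxation
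$$\min\ \sum_i f_iy_i+\sum_{i,j}d(i,j)x_{i,j}\qquad\text{s.t.}\qquad \sum_i x_{i,j}=1\ \ \forall j,\qquad 0\le x_{i,j}\le y_i\ \ \forall i,j.$$
It discards the facilities with $y_i=0$ and sets $\bar y=\gamma y$. For a set $S$ of facilities, let $\mathsf{vol}(S)=\sum_{i\in S}\bar y_i$. If $S$ is nonempty, let $d(j,S)=\sum_{i\in S}\bar y_i\,d(i,j)/\mathsf{vol}(S)$ be the average distance from $j$ to $S$.

Each client lists the facilities by nondecreasing distance. Facilities are split into co-located copies so that every $\bar y_i\le1$, and every list has an initial segment of volume exactly $1$ and one of volume exactly $\gamma$.

**Definition 3.** For a client $j$, let $\mathcal F_j^C\subseteq\mathcal F_j$ be its initial segments of volumes $1$ and $\gamma$. The members of $\mathcal F_j^C$ are the *close facilities* of $j$. Put
$$a_j=d(j,\mathcal F_j^C),\qquad r_j=\max_{i\in\mathcal F_j^C}d(i,j),\qquad C_j^*=d(j,\mathcal F_j).$$

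An optimal $x$ assigns each client to its nearest unit of $y$-mass, so $C^*=\sum_jC_j^*$.

Next, the algorithm scans the clients by nondecreasing $a_j+r_j$. It makes $j$ a *center* if $\mathcal F_j^C$ is disjoint from the close facilities of all earlier centers. This rule gives the following claim, in which we may take $j'=j$ when $j$ is a center.

**Claim 4.** *Every client $j$ has a center $j'$ with $\mathcal F_j^C\cap\mathcal F_{j'}^C\ne\emptyset$ and $a_{j'}+r_{j'}\le a_j+r_j$.*

The facilities are now partitioned into *blocks*: one block $\mathcal F_{j'}^C$ for each center $j'$, and a singleton for each remaining facility. Independently in each block, the algorithm opens at most one facility, choosing $i$ with probability $\bar y_i$. In particular, exactly one facility opens in the block of each center.

The expected opening cost is at most $\gamma F^*$. Let $C_j$ denote the distance from $j$ to the nearest open facility. We will use the following standard estimate, as in [5].

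**Claim 5.** *For every set $S$ of facilities, the probability that none of them opens is at most $e^{-\mathsf{vol}(S)}$.*

*Proof.* The probability is $\prod_B(1-\mathsf{vol}(S\cap B))$, where $B$ ranges over the blocks. Apply $1-z\le e^{-z}$. $\square$

## 3. A Proof of the 1.488 Bound

We first bound $\mathbb E[C_j]$ for a fixed $\gamma$, and then average over $\gamma$.

### 3.1. Bounding the Connection Cost of One Client

Fix $\gamma\ge1$, a client $j$, and a center $j'$ as in Claim 4. Write $K=\mathcal F_{j'}^C$.

**Lemma 6.** *Every nonempty set $Q$ with $K\setminus\mathcal F_j\subseteq Q\subseteq K$ satisfies*
$$d(j,Q)\le\gamma C_j^*+(3-\gamma)r_j.$$

*Proof.* Let $u=d(j,j')-r_j$ and $b=d(j',Q)$. Let $p=\mathsf{vol}(K\setminus Q)$, so that $\mathsf{vol}(Q)=1-p$. We have $u\le r_{j'}$ because $j$ and $j'$ share a close facility, and $b\le r_{j'}$ because $Q\subseteq K$. Hence
$$(1-p)u+pb\le r_{j'}.\tag{1}$$

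Write $z^+=\max\{z,0\}$. The close facilities of $j$ are at distance at most $r_j$ from $j$, and all others are at distance at least $r_j$. Therefore
$$\Delta:=\sum_{i\in\mathcal F_j}\bar y_i\,(d(i,j)-r_j)^+=\gamma C_j^*-a_j-(\gamma-1)r_j.$$
By the triangle inequality, $u\le d(i,j')+(d(i,j)-r_j)^+$ for every facility $i$. Sum this with weights $\bar y_i$ over $K\setminus Q$, which is a subset of $\mathcal F_j$, and add $(1-p)b=\sum_{i\in Q}\bar y_i\,d(i,j')$. This gives
$$pu+(1-p)b\le a_{j'}+\Delta.\tag{2}$$

Adding (1) and (2) eliminates $p$. With Claim 4 we get $u+b\le a_j+r_j+\Delta$, and so
$$d(j,Q)\le d(j,j')+b=r_j+u+b\le 2r_j+a_j+\Delta=\gamma C_j^*+(3-\gamma)r_j.\qquad\square$$

**Definition 7.** For $t\ge0$, let $q_j(t)=\min\{1,\sum_{i:\,d(i,j)\le t}y_i\}$.

The function $q_j$ depends neither on $\gamma$ nor on the splitting. The facilities of $\mathcal F_j$ within distance $t$ of $j$ have volume $\gamma q_j(t)$. Consequently,
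$$C_j^*=\int_0^\infty(1-q_j(t))\,dt,\qquad r_j=\int_0^\infty\mathbf 1[\gamma q_j(t)<1]\,dt.\tag{3}$$

**Lemma 8.** *The solution of $A_1(\gamma)$ satisfies $\mathbb E[C_j]\le\int_0^\infty\varphi(\gamma,q_j(t))\,dt$, where*
$$\varphi(\gamma,q)=e^{-\gamma q}+(2-\gamma q)e^{-\gamma}-(3-\gamma)e^{-\gamma}\,\mathbf 1[\gamma q\ge1].$$

*Proof.* If $K\not\subseteq\mathcal F_j$, let $Q=K\setminus\mathcal F_j$. Otherwise let $Q$ consist of one facility of $K$ farthest from $j$. Let $Z$ be the distance from $j$ to a random facility of $Q$, drawn proportionally to $\bar y$. We claim that for all $t\ge0$,
$$\Pr[C_j>t]\le e^{-\gamma q_j(t)}-e^{-\gamma}+e^{-\gamma}\Pr[Z>t].\tag{4}$$
If $\Pr[Z>t]=1$, this follows from Claim 5, applied to the facilities of $\mathcal F_j$ within distance $t$ of $j$. So suppose that some facility of $Q$ is within distance $t$ of $j$.

- If $K\subseteq\mathcal F_j$, then all of $K$ is within distance $t$. The left side of (4) is $0$, and the right side is nonnegative.
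- Otherwise a facility outside $\mathcal F_j$ is within distance $t$. Then so is all of $\mathcal F_j$, and $q_j(t)=1$. The event $C_j>t$ requires that no facility of $\mathcal F_j$ opens, which has probability at most $e^{-\gamma}$. The blocks are independent, so under this condition the facility opened in $K$ is distributed on $Q$ proportionally to $\bar y$. Thus $\Pr[C_j>t]\le e^{-\gamma}\Pr[Z>t]$, which is (4).

Now integrate (4) over $t$, and bound $\mathbb E[Z]=d(j,Q)$ by Lemma 6 and (3). We obtain
$$\mathbb E[C_j]\le\int_0^\infty\Big(e^{-\gamma q_j(t)}-e^{-\gamma}+e^{-\gamma}\big(\gamma(1-q_j(t))+(3-\gamma)\mathbf 1[\gamma q_j(t)<1]\big)\Big)\,dt.$$
The integrand equals $\varphi(\gamma,q_j(t))$. $\square$

### 3.2. A Distribution for $\gamma$

Let $\mu$ be the following distribution: $\gamma=3/2$ with probability $0.66$, and otherwise $\gamma$ is uniform on $[3/2,2]$. Its continuous part has density $0.68$. In this subsection $\mathbb E$ denotes expectation over $\gamma\sim\mu$. All numerical values below can be checked from this table.

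| $z$ | $3/4$ | $9/10$ | $1$ | $6/5$ | $4/3$ | $3/2$ | $5/3$ | $2$ |
|---|---|---|---|---|---|---|---|---|
| $e^{-z}$ | .472367 | .406570 | .367879 | .301194 | .263597 | .223130 | .188876 | .135335 |

We have
$$\mathbb E[\gamma]=1.585,\qquad \lambda:=\mathbb E[1+2e^{-\gamma}]=1+2.68e^{-3/2}-1.36e^{-2}<1.41394.\tag{5}$$

**Lemma 9.** *For every $q\in[0,1]$, we have $\mathbb E[\varphi(\gamma,q)]\le\lambda(1-q)$.*

*Proof.* Equality holds at $q=0$ and $q=1$, since $\varphi(\gamma,0)=1+2e^{-\gamma}$ and $\varphi(\gamma,1)=0$. After rearranging, the inequality reads $g(q)\le T(q)$, where
$$g(q)=\mathbb E[e^{-\gamma q}]-(1-\kappa q),\qquad T(q)=\mathbb E\big[(3-\gamma)e^{-\gamma}\,\mathbf 1[\gamma q\ge1]\big],$$
$$\kappa=1+\mathbb E[(2-\gamma)e^{-\gamma}]=1+0.68e^{-2}-0.01e^{-3/2}.$$
The function $g$ is convex. The function $T$ is constant on $[0,1/2]$ and constant on $[2/3,1]$. On these two intervals it is enough to check the endpoints, so it remains to prove $g\le T$ on $[1/2,2/3]$.

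For $q$ in this interval, put $s=1/q\in[3/2,2]$. Dropping the contribution of the atom gives
$$T(q)\ge k(q):=0.68\int_s^2(3-\gamma)e^{-\gamma}\,d\gamma=0.68\,(2-s)e^{-s}.$$
We show that $\psi=g-k$ is negative on $[1/2,2/3]$. From
$$\mathbb E[e^{-\gamma q}]=0.66e^{-3q/2}+0.68\,(e^{-3q/2}-e^{-2q})/q$$
we get the following values, each correct to within $10^{-5}$.

| $q$ | $\mathbb E[e^{-\gamma q}]$ | $1-\kappa q$ | $k(q)$ | hence |
|---|---|---|---|---|
| $1/2$ | $0.45386$ | $0.45510$ | $0$ | $\psi<-0.001$ |
| $3/5$ | $0.38776$ | $0.34612$ | $0.04281$ | $\psi<-0.001$ |
| $2/3$ | $0.34917$ | $0.27347$ | $0.07586$ | $\psi<0$ |

Between these points we use second derivatives. Since $\gamma^2e^{-2\gamma/3}$ increases on $[3/2,2]$,
$$g''(q)=\mathbb E[\gamma^2e^{-\gamma q}]\ge\mathbb E[\gamma^2e^{-2\gamma/3}]\ge\frac9{4e}>0.82.$$
Since $ds/dq=-s^2$,
$$k''(q)=0.68\cdot s^3e^{-s}\cdot\big(3-(3-s)^2\big).$$
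The last two factors are positive and increasing for $s\in[3/2,2]$. Evaluating at $s=5/3$ and $s=2$ shows that $k''<0.73$ on $[3/5,2/3]$ and $k''<1.48$ on $[1/2,3/5]$.

Thus $\psi$ is convex on $[3/5,2/3]$, and it is negative at both endpoints. On $[1/2,3/5]$, the upper bound $\psi(q)+0.33(q-0.55)^2$ is convex, and at both endpoints it is less than $-0.001+0.33\cdot0.05^2<0$. Hence $\psi<0$ on both intervals. $\square$

*Proof of Theorem 1.* Run $A_1(\gamma)$ with $\gamma\sim\mu$. Since $q_j$ does not depend on $\gamma$, Lemmas 8 and 9 together with (3) bound the expected connection cost of client $j$ by
$$\int_0^\infty\mathbb E[\varphi(\gamma,q_j(t))]\,dt\le\lambda\int_0^\infty(1-q_j(t))\,dt=\lambda C_j^*.$$
By (5), the expected total cost is at most $1.585F^*+1.41394C^*$.

Now take $\gamma=\perp$ with probability $0.2043$, and $\gamma\sim\mu$ with probability $0.7957$. By Theorem 2, the coefficients of $F^*$ and $C^*$ in the bound on the expected cost are
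$$0.2043\cdot1.11+0.7957\cdot1.585=1.48795\ldots,$$
$$0.2043\cdot1.7764+0.7957\cdot1.41394=1.48799\ldots.$$
Both are below $1.488$, and $F^*+C^*$ is at most the optimal cost. $\square$
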